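# Sharp Limits of Pseudo-Empirical Likelihood Inference for Causal Effects under Rare Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample pseudo-empirical likelihood (PEL) of Huang, Wu and Zeng (2024a) weights the two treatment groups equally, and its theory assumes propensity scores bounded away from zero and one. We determine how far this assumption can be relaxed. Suppose that the smallest propensity scores are of order $t_n$ on a fixed fraction of the population, and that the effective sample size $\nu=nt_n$ diverges. For bounded covariates and correct logistic and linear working models, we derive both endpoints of the PEL ratio interval to first order. The scaled chi-squared limit holds for all error distributions with $q\ge2$ moments if and only if $n=O(\nu^{q/2})$. The interval shrinks to a point for all of them if and only if $n=O(\nu^q)$. The Wald interval needs neither condition.

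With rare treatment, right-skewed Pareto-type control errors and sufficiently many controls, both the chi-squared and the bootstrap PEL tests have limiting power zero against every fixed positive effect. In a randomized example, the best limiting power of any shift-invariant critical value of level $\alpha$ is exactly $2\alpha$. Changing the group weights restores the chi-squared limit when treatment is rare everywhere, but not when it is rare in only part of the population. A bound on the individual weights restores it in both cases. Finally, with an unbounded covariate and a misspecified outcome model, the coverage of the model-calibrated chi-squared interval can be arbitrarily close to zero along a subsequence, although the propensity model is correct.

**MSC subject classifications:** Primary 62G15; secondary 62G10, 62G20.

**Keywords:** Average treatment effect, bootstrap, heavy tails, limited overlap, lower bound, pseudo-empirical likelihood.

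## 1. Introduction

Many observational studies compare a small treated group with a large pool of controls. In others, treatment is common overall but rare in an important subpopulation. In either case, the precision of estimators based on propensity scores (Rosenbaum and Rubin, 1983; Robins et al., 1994) is governed by an effective sample size far below the number of subjects; see Khan and Tamer (2010) and Hong et al. (2020). One expects the remaining subjects to add little information, but also to do no harm.

Pseudo-empirical likelihood (PEL) extends the empirical likelihood of Owen (1988) to weighted samples. It was developed for surveys by Chen and Sitter (1999) and Wu and Rao (2006), and for non-probability samples by Chen et al. (2022). Huang et al. (2024a) combined it with the two-sample formulation of Wu and Yan (2012) and the model calibration of Wu and Sitter (2001) to obtain confidence intervals for the average treatment effect (ATE). For computational reasons, they give each treatment group the weight $1/2$. They prove scaled chi-squared limits under second moments and strict overlap, and propose a bootstrap that avoids the scaling constant. A companion paper (Huang et al., 2024b) studies sample empirical likelihood, which uses a different objective function.

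Empirical likelihood is known to behave differently far from the sample mean. Schennach (2007) observed that a false moment constraint is met by putting large weights on extreme observations. The closest earlier result is due to Ghosh and Chaudhuri (2019). Under a fixed false constraint and conditions on the sample extremes, they showed that one observation absorbs the discrepancy, and that the log-likelihood ratio is asymptotically linear in it. In the local regime, Duchi et al. (2021) obtained the usual quadratic expansion over divergence balls of radius of order $1/n$. The coverage bounds of Tsao (2004) concern a different obstruction, the convex hull of the sample.

In this paper, we show that small propensity scores can move the PEL into the linear regime *at the true parameter value and with correct working models*. The reason is that the radius of the confidence set depends on the effective sample size, whereas the extreme observations come from the whole sample. For bounded covariates and correct logistic and linear models, we find the endpoints of the interval across both regimes, uniformly over the group weights. This yields necessary and sufficient conditions for the chi-squared limit. It also yields bounds on power that hold for every valid choice of critical value. In particular, under second moments alone, the overlap condition of Huang et al. (2024a) cannot be replaced by any lower bound that tends to zero.

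Section 2 describes the setting and the intervals. Section 3 gives the endpoint formula and the sharp conditions. Section 4 treats other critical values, gives an example of undercoverage, and presents a remedy. Section 5 contains some remarks. Regularity conditions and proofs are collected in Section 6.

## 2. Causal Inference with Small Propensity Scores

### 2.1 Basic setting

We observe $n$ independent copies $(\boldsymbol x_j,T_j,Y_j)$ of $(\boldsymbol x,T,Y)$, where $Y=TY_1+(1-T)Y_0$. Let $\mu_i=E(Y_i)$ and $\theta^0=\mu_1-\mu_0$. The group $\mathcal S_i=\{j:T_j=i\}$ has size $n_i$. Write $\tilde{\boldsymbol x}=(1,\boldsymbol x^\top)^\top$. The distribution of $(\boldsymbol x,Y_1,Y_0)$ is fixed, and only the treatment assignment changes with $n$.

**A1.** *Ignorability.* $T$ is independent of $(Y_1,Y_0)$ given $\boldsymbol x$, and $\tau=P(T=1\mid\boldsymbol x)=\operatorname{expit}(\tilde{\boldsymbol x}^\top\boldsymbol\alpha_n)$.

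**A2.** *Degree of overlap.* For a sequence $t_n$ and a constant $L$,
$$
t_n\le\tau\le1-t_n,\qquad P(\tau\le Lt_n)\ge1/L,\qquad \nu=nt_n\to\infty .
$$

Strict overlap corresponds to constant $t_n$. We distinguish two designs with $t_n\to0$.

- Treatment is *rare* if $\tau\le Lt_n$ everywhere. This arises when the intercept tends to $-\infty$, and $n_1$ is then of order $\nu$.
- Treatment is *locally rare* if $E(\tau)$ has a limit in $(0,1)$. This arises when the coefficient of a binary covariate tends to $-\infty$.

Except in Section 4.2, we also assume conditions B1 and B2 of Section 6.1. They require bounded covariates and linear regressions
$$
Y_i=m_i(\boldsymbol x)+\varepsilon_i,\qquad m_i(\boldsymbol x)=\tilde{\boldsymbol x}^\top\boldsymbol\beta_i,
$$
with conditional error variances bounded away from zero and infinity.

Throughout, $0<\alpha<1/2$, $\Phi$ is the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha/2)$.

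### 2.2 PEL ratio confidence intervals

Let $\hat\tau_j$ be the maximum likelihood estimates of the propensity scores. The weights $\tilde a_{1j}\propto1/\hat\tau_j$ and $\tilde a_{0j}\propto1/(1-\hat\tau_j)$ are normalized to sum to one within each group. Let $\hat m_{ij}$ be the prediction for subject $j$ from the least squares fit in group $i$, and put $\hat u_{ij}=\hat m_{ij}-n^{-1}\sum_{l=1}^n\hat m_{il}$.

For positive group weights $w=(w_1,w_0)$ with $w_1+w_0=1$, the PEL function is
$$
\ell_w(\boldsymbol p)=n\sum_{i=0}^1w_i\sum_{j\in\mathcal S_i}\tilde a_{ij}\log p_{ij}.
$$
Huang et al. (2024a) use the *equal weights* $w_1=w_0=1/2$. The constraints are
$$
\sum_{j\in\mathcal S_i}p_{ij}=1,\quad i=0,1,\tag{C1}
$$
$$
\sum_{j\in\mathcal S_1}p_{1j}Y_j-\sum_{j\in\mathcal S_0}p_{0j}Y_j=\theta,\tag{C2}
$$
$$
\sum_{j\in\mathcal S_i}p_{ij}\hat u_{ij}=0,\quad i=0,1.\tag{C3}
$$
The *calibrated* procedure includes (C3), and the *uncalibrated* procedure omits it. Our statements apply to both unless we say otherwise.

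Let $\hat{\boldsymbol p}$ be the maximizer without (C2), and let $\hat\theta$ be the left side of (C2) at $\hat{\boldsymbol p}$. Neither depends on $w$. The PEL ratio $r_w(\theta)$ is the maximum of $\ell_w(\boldsymbol p)-\ell_w(\hat{\boldsymbol p})$ when (C2) is added. It equals $-\infty$ if the constraints cannot be met.

Put $u_i=m_i(\boldsymbol x)-\mu_i$ for the calibrated procedure and $u_i=0$ for the uncalibrated one. Let $e_i=Y_i-\mu_i-u_i$ and $\sigma_i^2=E(e_i^2)$. The influence function of $\hat\theta$ is
$$
\phi=\frac{Te_1}{\tau}-\frac{(1-T)e_0}{1-\tau}+u_1-u_0-\boldsymbol v^\top\boldsymbol H^{-1}\tilde{\boldsymbol x}(T-\tau),\tag{2.1}
$$
where $\boldsymbol v=E[\{(1-\tau)e_1+\tau e_0\}\tilde{\boldsymbol x}]$ and $\boldsymbol H=E\{\tau(1-\tau)\tilde{\boldsymbol x}\tilde{\boldsymbol x}^\top\}$. Define
$$
V_n=E(\phi^2),\qquad s_n=\sqrt{V_n/n},\qquad \Sigma_w=\sigma_1^2/w_1+\sigma_0^2/w_0 .
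$$

The scaling constant is $V_n/\Sigma_w$. Its estimator $\hat\delta_w$ replaces $V_n$ by the sample variance $\hat V$ of the plug-in version of (2.1), and $\sigma_i^2$ by the $\tilde a$-weighted residual variance. At equal weights one may instead use the estimators of Huang et al. (2024a), which have the same property (2.2) below.

For a critical value $c\ge0$, let
$$
\mathcal I(c,w)=\{\theta:-2r_w(\theta)\le c\,\hat\delta_w\}=[\hat\theta-D^-(c,w),\ \hat\theta+D^+(c,w)],
$$
and let $\mathcal I(\infty,w)$ be the union of these intervals. The *chi-squared interval* uses $c=z^2$.

The *bootstrap interval* uses the $(1-\alpha)$ quantile of $-2r_w^{[b]}(\hat\theta)/\hat\delta_w$, $b=1,\dots,B$. Here $r_w^{[b]}$ is computed from a resample of $n$ subjects with all models refitted, and $B\to\infty$. The factor $\hat\delta_w$ cancels, so at equal weights this is the bootstrap of Huang et al. (2024a).

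The following routine lemma provides the benchmark.

**Lemma 1.** *Under A1, A2, B1 and B2, we have $s_n\asymp\nu^{-1/2}$, $Z_n=(\hat\theta-\theta^0)/s_n\stackrel d\to N(0,1)$, $\hat V/V_n\stackrel P\to1$, and*
$$
\sup_w|\hat\delta_w\Sigma_w/V_n-1|\stackrel P\to0.\tag{2.2}
$$

Thus the Wald interval $\hat\theta\pm z(\hat V/n)^{1/2}$ is valid, with length of order $\nu^{-1/2}$, however large $n/\nu$ may be. The proof is given in Section 6.2.

## 3. The Range of Validity of the PEL Approach

### 3.1 Endpoints of the interval

With $y_+=\max(y,0)$, define
$$
M_1^\pm=\max_{j\in\mathcal S_1}(\pm\varepsilon_{1j})_+,\qquad M_0^\pm=\max_{j\in\mathcal S_0}(\mp\varepsilon_{0j})_+ .
$$
The superscript records the direction in which $\theta$ moves when the extreme subject receives more weight. Let
$$
\kappa^\pm(w)=s_n\,\frac{\max(w_0M_1^\pm,\ w_1M_0^\pm)}{w_0\sigma_1^2+w_1\sigma_0^2},
\qquad
\Lambda(k)=\begin{cases}1,&0\le k\le1,\\ (k+k^{-1})/2,&k>1.\end{cases}
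$$

**Theorem 1.** *Under A1, A2, B1 and B2, for any fixed $c_0>0$,*
$$
D^\pm(c,w)=\sqrt c\,s_n\,\Lambda\{\sqrt c\,\kappa^\pm(w)\}\,\{1+o_p(1)\},
$$
*uniformly over all group weights $w$ and all $0<c\le c_0$.*

The proof is given in Section 6.3. Because the result is uniform, $w$ may be chosen from the data.

The factor $\Lambda$ compares each half of the PEL interval with the corresponding half of the Wald interval. Since $\Lambda\ge1$, the chi-squared interval does not undercover asymptotically under these conditions. Its length, however, can be of a larger order. For fixed $c>0$, up to constant factors and with probability tending to one,
$$
D^\pm(c,w)\asymp\nu^{-1/2}+\frac{\max(w_0M_1^\pm,\ w_1M_0^\pm)}{\nu}.\tag{3.1}
$$
When treatment is rare, adding controls leaves $\nu$ unchanged and can only increase $M_0^\pm$.

**Remark 1.** Consider the calibrated 95% interval with equal weights, a small constant propensity score and a common error variance $\sigma^2$. A control error $M$ contributes about $0.98M/(\sigma\sqrt{n_1})$ to $z\kappa^-$. The interval therefore begins to lengthen once a single control lies about $\sqrt{n_1}$ standard deviations from its regression line. For $n_1=50$ and $M=30\sigma$, the limiting formula gives $\Lambda\approx2.2$.

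### 3.2 Necessary and sufficient conditions

Fix the covariate distribution, the regression coefficients and the sequence of propensity scores. For $q\ge2$, let $\mathcal P_q$ be the set of error distributions that satisfy B2 and $E|\varepsilon_i|^q<\infty$, $i=0,1$. We say that a rule $\hat w$ for choosing the group weights

- has the *Wilks property* if $-2r_{\hat w}(\theta^0)/\hat\delta_{\hat w}\stackrel d\to\chi_1^2$ for every member of $\mathcal P_q$;
- is *consistent* if the length of $\mathcal I(z^2,\hat w)$ tends to zero in probability for every member of $\mathcal P_q$.

Both properties are pointwise. No uniformity over $\mathcal P_q$ is required.

**Theorem 2.** *Assume A1, A2 and B1, and let $q\ge2$.*

*(a) Equal weights have the Wilks property if and only if $n=O(\nu^{q/2})$. They are consistent if and only if $n=O(\nu^q)$.*

*(b) If treatment is rare, a nonrandom sequence of weights has the Wilks property if and only if $w_1=O(\nu^{1/2}n^{-1/q})$. The rule $w_i=n_i/n$ always has this property.*

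*(c) If treatment is locally rare, a rule with the Wilks property exists if and only if $n=O(\nu^{q/2})$, and a consistent rule exists if and only if $n=O(\nu^q)$. Data-dependent rules are allowed.*

The proof, in Section 6.4, also describes the failure. When a condition for the Wilks property is violated, there is a fixed error distribution for which the statistic tends to zero along a subsequence. When a condition for consistency is violated, there is one for which the endpoints tend to $-\infty$ and $+\infty$ along a subsequence.

For $q=2$, the condition $n=O(\nu)$ says that $t_n$ is bounded away from zero. Hence, under the second-moment assumption of Huang et al. (2024a), their Theorems 1 and 4 do not extend to any design in A2 with $t_n\to0$, however slowly.

## 4. Limits on Improving the PEL Approach

### 4.1 Bootstrap and other critical values

A conservative interval can often be repaired by a smaller critical value. We show that this fails for skewed outcomes.

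A centered random variable is of *type $\gamma$* if it is bounded below and its probability of exceeding $y$ is of exact order $y^{-\gamma}$ as $y\to\infty$. We consider two scenarios. In both, the errors are independent of $\boldsymbol x$.

**S1.** Treatment is rare, the group weights are equal, and $\varepsilon_0$ is of type $\gamma$.

**S2.** Treatment is locally rare, the group weights are chosen by an arbitrary rule, and both $\varepsilon_0$ and $-\varepsilon_1$ are of type $\gamma$.

Let $\gamma>2$ and $n^{1/\gamma}/\sqrt\nu\to\infty$. Take any positive sequence $\Delta_n$ with
$$
\sqrt\nu\,\Delta_n\to\infty,\qquad \Delta_n=o(n^{1/\gamma}/\nu).\tag{4.1}
$$
By the *power* of an interval we mean the probability that it excludes $\theta^0-\Delta_n$. The power of the Wald interval tends to one.

**Theorem 3.** *Assume A1, A2, B1, B2, (4.1), and S1 or S2 with $\gamma>2$.*

*(a) The chi-squared interval has limiting coverage $1-\alpha/2$ and limiting power zero. With equal weights, the bootstrap interval has limiting coverage $1-\alpha$ and limiting power zero.*

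*(b) Let $\hat c\in[0,\infty]$ be any data-dependent, possibly randomized, critical value whose interval has limiting coverage at least $1-\alpha$. Its power is at most $1/2+\alpha+o(1)$.*

*(c) Suppose further that S1 holds, the propensity score does not depend on $\boldsymbol x$, and $\varepsilon_1$ is normal. If the critical value in (b) is unchanged when a constant is added to all treated outcomes, its power is at most $2\alpha+o(1)$. This bound is attained by such a critical value.*

The proof is given in Section 6.5.

If $n/\nu^\gamma\to\infty$, then (4.1) allows $\Delta_n=\theta^0$ for any fixed $\theta^0>0$. Both tests of no treatment effect proposed by Huang et al. (2024a) then have limiting power zero, however large the effect is. This includes the constant-effect model $Y_1=Y_0+\theta^0$ with centered Pareto errors and rare treatment. The bootstrap interval has correct limiting coverage in this model, so a check of coverage alone would not reveal the problem.

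### 4.2 Loss of coverage under model calibration

Theorem 4 of Huang et al. (2024a) allows unbounded fitted values and misspecified outcome models. In that generality, small propensity scores can also destroy coverage.

Let $G$, $U$ and $X$ be independent. Here $G$ is Bernoulli$(1/2)$, $U$ is uniform on $\{-1,1\}$, and $X$ is symmetric with $|X|\ge1$. Set
$$
Y_1=Y_0=\operatorname{sign}(X)+(1-G)U,\qquad \tau=(1-G)/2+Gt_n.\tag{4.2}
$$
Then $\theta^0=0$ and $|Y|\le2$. The propensity model is logistic in $G$ and is correct. The outcome models are linear in $X$ and are misspecified.

**Theorem 4.** *Let $q\ge2$ and $0<\eta<1$. Suppose that $t_n\to0$, $\nu\to\infty$, and $n/\nu^{q/2}$ is unbounded. There is a distribution of $X$ with $E|X|^q<\infty$ such that, in (4.2) and along a subsequence, the calibrated procedure satisfies*
$$
\limsup P\{\theta^0\in\mathcal I(z^2,w)\text{ for some }w\}\le2\Phi\big(4z\sqrt{2\eta}\big)-1
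$$
*and $\sqrt\nu\,\hat\theta\stackrel d\to N(0,1/2)$. The Hájek-type augmented inverse probability weighted estimator with the same working models satisfies $\sqrt\nu\,\hat\theta_{\rm AIPW}\stackrel d\to N(0,\omega/2)$ for some $0<\omega\le\eta$.*

The proof is given in Section 6.6. For $q=2$, every sequence $t_n\to0$ with $nt_n\to\infty$ qualifies.

In this example, a tiny weight on one extreme value of $X$ satisfies (C3) and leaves the estimator unchanged to first order. The scaling constant still reflects the variance reduction that calibration was expected to bring.

### 4.3 A bound on the individual weights

The failures in Theorems 2 and 3 arise because one subject may receive many times its initial weight. Range restrictions on weights are familiar in survey sampling (Deville and Särndal, 1992; Chen et al., 2002). Consider the additional constraint
$$
p_{ij}\le2\tilde a_{ij}\quad\text{for all }i,j.\tag{C4}
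$$

**Proposition 1.** *Under A1, A2, B1 and B2, if (C4) is added, then $D^\pm(c,w)=\sqrt c\,s_n\{1+o_p(1)\}$ for each $c>0$, uniformly in $w$. The scaled PEL ratio statistic then has a $\chi_1^2$ limit for every rule of group weights, with no restriction on $n/\nu$.*

The proof is given in Section 6.7. The modified interval still consists of differences of weighted means, so it respects the range of the ATE.

## 5. Additional Remarks

Our results do not contradict the limit theorems of Huang et al. (2024a), which concern a fixed propensity score. They identify the boundary of those theorems. Within the setting of Theorem 2, proportional group weights remove that boundary when treatment is rare. When treatment is locally rare, no choice of group weights moves it. Constraint (C4) removes it in both cases.

Theorem 1 also suggests a diagnostic. One can compute $z\kappa^\pm$ from the residuals and the estimated standard error, and a value above one indicates that a single subject is setting an endpoint.

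All results here are first-order asymptotic statements. We have not proved Proposition 1 for unbounded fitted values, and we have not considered misspecified propensity models.

## 6. Appendix

### 6.1 Regularity conditions

**B1.** The vector $\boldsymbol x$ is bounded, and $E(\tilde{\boldsymbol x}\tilde{\boldsymbol x}^\top)$ is nonsingular. For the calibrated procedure, $m_i(\boldsymbol x)=\tilde{\boldsymbol x}^\top\boldsymbol\beta_i$ has positive variance, $i=0,1$.

**B2.** The errors $\varepsilon_i=Y_i-m_i(\boldsymbol x)$ satisfy $E(\varepsilon_i\mid\boldsymbol x)=0$, and $E(\varepsilon_i^2\mid\boldsymbol x)$ is bounded away from zero and infinity.

We write $I_1=T$, $I_0=1-T$, $\tau_1=\tau$ and $\tau_0=1-\tau$. The letter $C$ denotes constants that do not depend on $n$ or $w$. We omit events whose probability tends to zero, including those on which an estimator is undefined.

### 6.2 Proof of Lemma 1 and an auxiliary lemma

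Let $\mathcal L_i$ be the span of the vectors $1$ and $\hat u_i$ on $\mathcal S_i$ for the calibrated procedure, and the span of $1$ otherwise. Let $\Pi_i$ be the orthogonal projection onto $\mathcal L_i$ with weights $\hat p_{ij}$, and put $\hat e_i=Y-\Pi_iY$.

**Lemma 2.** *Under A1, A2, B1 and B2,*
$$
\max_j|\hat p_{ij}/\tilde a_{ij}-1|=o_p(1),\qquad\max_j|\hat e_{ij}-e_{ij}|=o_p(1),
$$
$$
\sum_j\hat p_{ij}\hat e_{ij}^2\stackrel P\to\sigma_i^2,\qquad\sum_j\hat p_{ij}\hat e_{ij}^2\,1(|\hat e_{ij}|>\nu^{1/4})\stackrel P\to0,
$$
*and, for all vectors $f$,*
$$
\max_j|(\Pi_if)_j|\le C\sum_j\hat p_{ij}|f_j|.\tag{6.1}
$$
*The same statements hold for a bootstrap sample, under the joint distribution of the data and the resampling. Moreover, the conditional distribution of $(\hat\theta^{[b]}-\hat\theta)/s_n$ converges to $N(0,1)$ in probability.*

*Proof of Lemmas 1 and 2.*

*(1) Weighted averages.* Let $\mathbb P_n$ denote the average over either the original sample or a bootstrap sample. Repeated draws are treated as distinct subjects. In both cases,
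$$
E(\mathbb P_ng)=Eg,\qquad E|\mathbb P_ng|\le E|g|,\qquad \operatorname{Var}(\mathbb P_ng)\le2E(g^2)/n.
$$
Steps (1)–(3) use no other property of the sampling, so they apply to both.

Let $f=f(\boldsymbol x,Y_i)$ be fixed and let $g_n(\boldsymbol x)$ be uniformly bounded. Since $\tau_i\ge t_n$,
$$
\mathbb P_n(I_ig_nf/\tau_i)-E(g_nf)=
\begin{cases}O_p(\nu^{-1/2}),&Ef^2<\infty,\\ o_p(1),&E|f|<\infty.\end{cases}\tag{6.2}
$$
The first case is Chebyshev's inequality. The second follows from it by truncating $f$.

*(2) The working models.* The smallest eigenvalue of $\boldsymbol H$ is at least $t_n/C$. Hence $\boldsymbol\zeta=\boldsymbol H^{-1/2}\tilde{\boldsymbol x}$ satisfies $\|\boldsymbol\zeta\|^2\le C/t_n$, and Chebyshev's inequality gives
$$
\mathbb P_n\tau_1\tau_0\boldsymbol\zeta\boldsymbol\zeta^\top=\boldsymbol I+O_p(\nu^{-1/2}),\qquad
\mathbb P_n\boldsymbol\zeta(T-\tau)=O_p(n^{-1/2}).
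$$
For fixed $K$, consider the set $\|\boldsymbol H^{1/2}(\boldsymbol\alpha-\boldsymbol\alpha_n)\|\le Kn^{-1/2}$. On it, every linear predictor changes by $O(\nu^{-1/2})$, so each term of the logistic Hessian changes by a factor $1+o(1)$. By concavity of the log-likelihood,
$$
\boldsymbol d:=\hat{\boldsymbol\alpha}-\boldsymbol\alpha_n=\boldsymbol H^{-1}\mathbb P_n\tilde{\boldsymbol x}(T-\tau)+o_p(\nu^{-1/2})=O_p(\nu^{-1/2}).
$$
The same normalization, with $E(\tau_i\tilde{\boldsymbol x}\tilde{\boldsymbol x}^\top)$ in place of $\boldsymbol H$, and the bound on the conditional variances give $\hat{\boldsymbol\beta}_i-\boldsymbol\beta_i=O_p(\nu^{-1/2})$.

Uniformly in $\boldsymbol x$,
$$
\tau_i/\hat\tau_i=1-(2i-1)\tau_{1-i}\tilde{\boldsymbol x}^\top\boldsymbol d+O_p(\nu^{-1}).
$$
Therefore $n\tau_i(\boldsymbol x_j)\tilde a_{ij}=1+O_p(\nu^{-1/2})$ uniformly in $j$. If $Ef=0$ and $Ef^2<\infty$, then (6.2) also gives
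$$
\sum_j\tilde a_{ij}f_j=\mathbb P_n(I_if/\tau_i)-(2i-1)E(\tau_{1-i}f\tilde{\boldsymbol x}^\top)\boldsymbol d+o_p(\nu^{-1/2}).\tag{6.3}
$$

*(3) Calibration.* The $\hat u_{ij}$ are bounded, with $\sum_j\tilde a_{ij}\hat u_{ij}=O_p(\nu^{-1/2})$ and $\sum_j\tilde a_{ij}\hat u_{ij}^2\stackrel P\to\operatorname{Var}(m_i)>0$. The function $\lambda\mapsto\sum_j\tilde a_{ij}\hat u_{ij}/(1+\lambda\hat u_{ij})$ has derivative at most $-1/C$ near zero. It therefore has a root $\hat\lambda_i=O_p(\nu^{-1/2})$, and
$$
\hat p_{ij}=\tilde a_{ij}/(1+\hat\lambda_i\hat u_{ij}).\tag{6.4}
$$
For the uncalibrated procedure, (6.4) holds with $\hat\lambda_i=0$.

Under (C3),
$$
\begin{aligned}
\sum_j\hat p_{ij}Y_j
&=\mathbb P_nm_i+\sum_j\hat p_{ij}\varepsilon_{ij}+\Big(\mathbb P_n\tilde{\boldsymbol x}-\sum_j\hat p_{ij}\tilde{\boldsymbol x}_j\Big)^\top(\hat{\boldsymbol\beta}_i-\boldsymbol\beta_i)\\
&=\mathbb P_nm_i+\sum_j\tilde a_{ij}\varepsilon_{ij}+o_p(\nu^{-1/2}).
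\end{aligned}
$$
The second line uses (6.4) and $\sum_j\tilde a_{ij}\varepsilon_{ij}\tilde{\boldsymbol x}_j=o_p(1)$. Applying (6.3) with $f=e_i$ gives, for both procedures,
$$
\hat\theta-\theta^0=\mathbb P_n\phi+o_p(\nu^{-1/2}).\tag{6.5}
$$

Bound (6.1) follows from
$$
\Pi_if=\sum_j\hat p_{ij}f_j+\hat u_i\,\frac{\sum_j\hat p_{ij}\hat u_{ij}f_j}{\sum_j\hat p_{ij}\hat u_{ij}^2},
$$
where the second term is absent without calibration.

The vector $Y-e_i$ is uniformly within $o_p(1)$ of an element of $\mathcal L_i$. Also, $\Pi_ie_i=o_p(1)$ uniformly, by (6.2) and (6.4). This proves $\max_j|\hat e_{ij}-e_{ij}|=o_p(1)$. The two second-moment statements follow by applying (6.2) to $e_i^2$ and to $e_i^21(|e_i|>K)$, and then letting $K\to\infty$.

*(4) Normal limits.* The variable $\phi$ is the sum of $I_1\varepsilon_1/\tau_1-I_0\varepsilon_0/\tau_0$ and a function of $(\boldsymbol x,T)$, and these two parts are orthogonal. By A2 and B2,
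$$
V_n\ge E(\varepsilon_1^2/\tau)\ge1/(Ct_n).
$$
Each term of (2.1) has second moment $O(1/t_n)$. Thus $V_n\asymp1/t_n$ and $s_n\asymp\nu^{-1/2}$.

For $\epsilon>0$,
$$
V_n^{-1}E\Big[\frac{I_ie_i^2}{\tau_i^2}\,1\Big(\frac{|e_i|}{\tau_i}>\epsilon\sqrt{nV_n}\Big)\Big]
\le C\,E\{e_i^2\,1(|e_i|>\epsilon\sqrt\nu/C)\}\to0 .
$$
The other terms of (2.1) are bounded by $C/t_n=o(\sqrt{nV_n})$. Hence $\phi$ satisfies Lindeberg's condition, and $Z_n\stackrel d\to N(0,1)$.

In the original sample, Lindeberg's condition also gives $\mathbb P_n\phi^2/V_n\stackrel P\to1$ and $\max_j|\phi_j|=o_p(\sqrt{nV_n})$. These imply the conditional central limit theorem for the bootstrap mean of $\phi$. Subtracting the two versions of (6.5) proves the last statement of Lemma 2.

*(5) Scaling constants.* The plug-in estimates satisfy $\hat\tau_i/\tau_i=1+o_p(1)$ uniformly, $\hat{\boldsymbol v}-\boldsymbol v=o_p(1)$, and $\boldsymbol H^{-1/2}\hat{\boldsymbol H}\boldsymbol H^{-1/2}\stackrel P\to\boldsymbol I$. The estimated means and regression coefficients are consistent. By Markov's inequality,
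$$
\mathbb P_n\{I_i(1+e_i^2)/\tau_i^2\}=O_p(1/t_n),\qquad
\mathbb P_n\|\boldsymbol\zeta\|^2\{(T-\tau)^2+\tau_1\tau_0\}=O_p(1).
$$
A term-by-term comparison in (2.1) now gives $\mathbb P_n(\hat\phi-\phi)^2=o_p(1/t_n)$, so $\hat V/V_n\stackrel P\to1$. The weighted residual variances converge to $\sigma_i^2>0$ by (6.2), which proves (2.2).

It remains to check the estimators of Huang et al. (2024a), in their notation. Their $\hat c$ has the form above, with the sandwich estimator as the plug-in variance. Their $\hat\delta$ equals $\hat{\boldsymbol b}^\top\hat{\boldsymbol\Omega}\hat{\boldsymbol b}/\hat\sigma$, where $\hat{\boldsymbol b}=-\hat\sigma\hat{\boldsymbol W}^{-1}\boldsymbol\Gamma$. Here $\hat\sigma$ and $\hat{\boldsymbol b}$ are the residual mean square and the residual contrast from the weighted regression of the fourth coordinate of $\boldsymbol g_{ij}(\hat\theta)$ on the first three. By (6.2),
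$$
\hat\sigma\stackrel P\to2(\sigma_1^2+\sigma_0^2),\qquad
\hat{\boldsymbol b}\stackrel P\to\boldsymbol b=(-2\mu_1-2\mu_0,\,0,\,-2,\,1)^\top .
$$
Their vector $\boldsymbol h_j$ satisfies $\boldsymbol b^\top\boldsymbol h_j=\phi_j$, so the same comparison applies. ∎

### 6.3 Proof of Theorem 1

We treat $D^+$; changing signs gives $D^-$. All remainders below are uniform in $w$ and in $0<c\le c_0$.

*(1) Reformulation.* Write $p_{ij}=\hat p_{ij}(1+y_{ij})$, and let $h(y)=y-\log(1+y)$. Define
$$
\pi_{ij}=w_i\hat p_{ij},\qquad\xi_{ij}=(2i-1)\hat e_{ij}/w_i .
$$
Inner products and norms are taken with the weights $\pi$. Let $\Pi$ act as $\Pi_i$ on group $i$. It is an orthogonal projection, and $\Pi\xi=0$.

Call $y$ *admissible* if $y>-1$ and $\Pi y=0$. This is equivalent to $\boldsymbol p$ being positive and satisfying the constraints other than (C2). The corresponding value of $\theta$ is $\hat\theta+\langle y,\xi\rangle$.

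By (6.4), $\tilde a_i/\hat p_i\in\mathcal L_i$, so $\sum_j\tilde a_{ij}y_{ij}=0$. Since $h\ge0$, Lemma 2 gives, uniformly over admissible $y$,
$$
\ell_w(\hat{\boldsymbol p})-\ell_w(\boldsymbol p)=n\sum_{i,j}w_i\tilde a_{ij}h(y_{ij})=n\{1+o_p(1)\}\sum_{i,j}\pi_{ij}h(y_{ij}).
$$
Let
$$
D(\rho)=\sup\Big\{\langle y,\xi\rangle:\ y\text{ admissible},\ \sum\pi h(y)\le\rho\Big\}.
$$
Convexity of $h$ gives $D(\rho)\le D(a\rho)\le aD(\rho)$ for $a\ge1$. Together with (2.2), this shows that
$$
D^+(c,w)=D(\rho)\{1+o_p(1)\},\qquad\rho=\frac{cs_n^2}{2\Sigma_w}.
$$

Put $\hat M=\max\xi>0$, $\lambda_0=\sqrt c\,s_n/\Sigma_w$ and $\lambda=\min(\lambda_0,1/\hat M)$. Then $\rho=\lambda_0^2\Sigma_w/2$, and
$$
D_0:=\frac\rho\lambda+\frac{\lambda\Sigma_w}2=\sqrt c\,s_n\Lambda(\lambda_0\hat M).
$$
We show that $D(\rho)/D_0\to1$ in probability. Since $w_i\Sigma_w\ge\sigma_i^2$,
$$
\lambda_0/w_i\le C\nu^{-1/2},\qquad\rho/w_i\le C\nu^{-1}.\tag{6.6}
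$$
Let $\bar\xi=\xi\,1(|\hat e|\le\nu^{1/4})$. By (6.6) and Lemma 2,
$$
\max|\lambda_0\bar\xi|\le C\nu^{-1/4},\qquad\|\bar\xi\|^2=\Sigma_w\{1+o_p(1)\},\qquad\|\xi-\bar\xi\|^2=o_p(\Sigma_w).\tag{6.7}
$$

*(2) Upper bound.* We use the usual dual inequality of empirical likelihood. For $y>-1$ and $\psi<1$,
$$
\psi y\le h(y)+h(-\psi),\qquad h(-\psi)\le\frac{\psi^2}{2(1-\psi_+)}.\tag{6.8}
$$
The first inequality is $\log x\le x-1$ at $x=(1+y)(1-\psi)$. The second follows from $h(-\psi)=\int_0^\psi x(1-x)^{-1}dx$.

Fix $a\in(0,1)$ and take $\psi=a\lambda\xi$, so that $\psi\le a$. Splitting the sum at $|\hat e|=\nu^{1/4}$ gives
$$
\sum\pi h(-a\lambda\xi)\le\frac{a^2\lambda^2}2\Big[\{1+o(1)\}\|\bar\xi\|^2+\frac{\|\xi-\bar\xi\|^2}{1-a}\Big]
=\frac{a^2\lambda^2\Sigma_w}2\{1+o_p(1)\}.
$$
Summing the first inequality in (6.8) and dividing by $a\lambda$ yields $D(\rho)\le a^{-1}D_0\{1+o_p(1)\}$. The constant $a$ may be taken arbitrarily close to one.

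*(3) Lower bound.* We spend part of the budget $\rho$ on a small perturbation of all weights, and the rest on one subject.

Let $\rho'=\rho-\lambda^2\Sigma_w/2\in[0,\rho]$, and choose an index $k$ with $\xi_k=\hat M$. Let $g$ equal $\rho'/\pi_k$ at $k$ and zero elsewhere. Set
$$
f=\lambda\bar\xi+g,\qquad y=f-\Pi f,\qquad b=y-g=\lambda\bar\xi-\Pi f .
$$
Since $\Pi\xi=0$, we have $\Pi f=\lambda\Pi(\bar\xi-\xi)+\Pi g$.

By (6.1) and (6.6), the first term is uniformly $o_p(1)$. By (6.7), its norm is $o_p(\sqrt\rho)$. The second term vanishes outside the group $i$ that contains $k$. On that group, (6.1) and (6.6) give
$$
|\Pi g|\le C\rho'/w_i\le C/\nu,\qquad\|\Pi g\|^2\le w_i(C\rho'/w_i)^2\le C\rho/\nu .
$$
It follows that $\max|b|=o_p(1)$ and $\|b\|^2=\lambda^2\Sigma_w+o_p(\rho)$. As $g\ge0$, the vector $y=b+g$ is admissible. Since $h'<1$,
$$
\sum\pi h(y)\le\sum\pi h(b)+\rho'=\rho\{1+o_p(1)\}.
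$$
Either $\rho'=0$ or $\hat M=1/\lambda$. In both cases,
$$
\langle y,\xi\rangle=\langle f,\xi\rangle=\lambda\|\bar\xi\|^2+\rho'/\lambda=D_0\{1+o_p(1)\}.
$$
The scaling inequality for $D$ now gives $D(\rho)\ge D_0\{1+o_p(1)\}$.

*(4) The extreme errors.* By B1 and Lemma 2, $\max_j|\hat e_{ij}-\varepsilon_{ij}|=O_p(1)$. Hence (6.6) gives
$$
\lambda_0\hat M=\lambda_0\max_i(M_i^+/w_i)+o_p(1)=\sqrt c\,\kappa^+(w)+o_p(1).
$$
The function $\Lambda$ is Lipschitz and at least one, and the theorem follows. ∎

### 6.4 Proof of Theorem 2

The scaled statistic at $\theta^0$ is at most $c$ exactly when
$$
-D^+(c,w)/s_n\le Z_n\le D^-(c,w)/s_n.\tag{6.9}
$$
By Theorem 1, it converges to $\chi_1^2$ if both $\kappa^\pm\stackrel P\to0$, and to zero if both $\kappa^\pm\stackrel P\to\infty$.

*(1) Sufficiency.* A finite $q$th moment implies $nP(|\varepsilon_i|>\epsilon n^{1/q})\to0$ for every $\epsilon>0$. Hence $M_i^\pm=o_p(n^{1/q})$. If $n=O(\nu^{q/2})$, then $\kappa^\pm\stackrel P\to0$. If $n=O(\nu^q)$, then (3.1) tends to zero. This proves sufficiency in (a) and (c).

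If treatment is rare,
$$
P\Big(\max_{j\in\mathcal S_1}|\varepsilon_{1j}|>\epsilon\sqrt\nu\Big)\le L\nu\,P(|\varepsilon_1|>\epsilon\sqrt\nu)\to0.\tag{6.10}
$$
It therefore suffices that $w_1M_0^\pm=o_p(\sqrt\nu)$, which holds under the condition in (b). It also holds for $w_1=n_1/n=O_p(t_n)$, because $t_n\sqrt n\le\sqrt\nu$.

*(2) A construction.* Let $K_n\to\infty$ with $n/K_n^q$ unbounded, and let $0<\eta<1$. Choose sample sizes $N_1<N_2<\cdots$ such that $b_k=kK_{N_k}$ is increasing, exceeds one, and satisfies
$$
2k\,b_k^q/N_k\le\eta2^{-k}.
$$
Let $F$ put mass $k/N_k$ on each of $\pm b_k$, for $k\ge1$, and divide the remaining mass equally between $\pm1$. Then $F$ is symmetric and
$$
\int_{|x|>1}|x|^q\,dF(x)\le\eta.\tag{6.11}
$$
For fixed $a>0$, a sample from $F$ of size at least $aN_k$ contains both $b_k$ and $-b_k$ with probability at least $1-2e^{-ak}$.

*(3) Necessity.* Let both errors have distribution $F$, independently of $\boldsymbol x$ and hence of $(\boldsymbol x,T)$. This distribution belongs to $\mathcal P_q$. We work along $n=N_k$.

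In (a), at least one group has $n/2$ or more subjects. In (c), both groups have size of order $n$, and $\max(w_0,w_1)\ge1/2$ for every $w$. In either case, with probability tending to one,
$$
\max(w_0M_1^\pm,\ w_1M_0^\pm)\ge kK_n/2 .
$$
If $n/\nu^{q/2}$ is unbounded, take $K_n=\sqrt\nu$; then $\kappa^\pm\stackrel P\to\infty$. If $n/\nu^q$ is unbounded, take $K_n=\nu$; then $D^\pm\stackrel P\to\infty$ by (3.1).

If the condition in (b) fails, take $K_n=\sqrt\nu/w_1$. The control group has size of order $n$, so $w_1M_0^\pm\ge k\sqrt\nu$ with probability tending to one. Again $\kappa^\pm\stackrel P\to\infty$. ∎

### 6.5 Proof of Theorem 3

Under S1, $M_0^+$ is bounded and (6.10) applies. Under S2, both $M_0^+$ and $M_1^+$ are bounded. Thus $\kappa^+\stackrel P\to0$.

The maximum $M_0^-$ is of exact order $n^{1/\gamma}$ in probability, and under S2 so is $M_1^-$. By Theorem 1 and (4.1), for each fixed $c>0$,
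$$
D^+(c,\hat w)/s_n\stackrel P\to\sqrt c,\qquad D^-(c,\hat w)/\Delta_n\stackrel P\to\infty.\tag{6.12}
$$
Also, $\theta^0-\Delta_n-\hat\theta=-\Delta_n\{1+o_p(1)\}$. Together with (6.9), this gives
$$
P\{\theta^0\in\mathcal I(c,\hat w)\}\to\Phi(\sqrt c),\qquad P\{\theta^0-\Delta_n\in\mathcal I(c,\hat w)\}\to1.\tag{6.13}
$$

*Part (a).* The claim for the chi-squared interval is (6.13) at $c=z^2$.

By Lemma 2, the proof of Theorem 1 applies to a bootstrap sample, with the extreme errors taken over that sample. Its value of $\kappa^+$ is at most the original one. For fixed $K$, the number $N$ of controls with $\varepsilon_{0j}>K\sqrt\nu$ tends to infinity in probability. A resample misses all of them with conditional probability at most $e^{-N}$. Hence the bootstrap value of $\kappa^-$ tends to infinity.

The bootstrap version of (6.9) and the last statement of Lemma 2 give
$$
P\{-2r_w^{[b]}(\hat\theta)/\hat\delta_w\le c\mid\text{data}\}\stackrel P\to\Phi(\sqrt c),\qquad c>0 .
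$$
Since $B\to\infty$, the bootstrap critical value converges in probability to $\{\Phi^{-1}(1-\alpha)\}^2>0$. The intervals are nested in $c$, so (6.13) proves the claim.

*Part (b).* Fix $\epsilon>0$. By (6.13) and nesting,
$$
\text{power}\le P(\hat c<\epsilon^2)+o(1).\tag{6.14}
$$
If $\hat c<\epsilon^2$ and $Z_n<-2\epsilon$, then by (6.12) the interval misses $\theta^0$, except on an event of vanishing probability. The coverage requirement therefore implies
$$
P(\hat c<\epsilon^2,\ Z_n<-2\epsilon)\le\alpha+o(1).\tag{6.15}
$$
Hence the power is at most $\alpha+\Phi(2\epsilon)+o(1)$. Let $\epsilon\downarrow0$.

*Part (c).* When $\tau$ does not depend on $\boldsymbol x$, linearity of $m_i$ reduces (2.1), for both procedures, to
$$
\phi=T\varepsilon_1/\tau-(1-T)\varepsilon_0/(1-\tau)+m_1-m_0-\theta^0 .
$$
All terms except the first have bounded variance. Let $\bar\varepsilon_1$ be the mean error of the treated subjects. Then
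$$
Z_n=\tilde Z_n+o_p(1),\qquad\tilde Z_n=\sqrt{n_1}\,\bar\varepsilon_1/\{\operatorname{Var}(\varepsilon_1)\}^{1/2}.
$$

By invariance, $\hat c$ is unchanged when $\bar\varepsilon_1$ is subtracted from all treated outcomes. It is therefore a function of the covariates, the assignments, the control outcomes, the differences $\varepsilon_{1j}-\bar\varepsilon_1$, and any auxiliary randomization. Given all these, $\tilde Z_n$ is standard normal whenever $n_1\ge1$. Thus (6.15) becomes
$$
P(\hat c<\epsilon^2)\,\Phi(-2\epsilon)\le\alpha+o(1).
$$
Using (6.14) and letting $\epsilon\downarrow0$ gives the bound $2\alpha$.

To attain it, let $c_n=\nu n^{-1/\gamma}(\Delta_ns_n)^{1/2}$, which tends to zero by (4.1). By Theorem 1, $D^+(c_n,w)=o_p(s_n)$, and $D^-(c_n,w)$ is of exact order $(\Delta_ns_n)^{1/2}$ in probability. This interval has limiting coverage $1/2$ and limiting power one. By (6.13), the choice $c=\infty$ has limiting coverage one and limiting power zero. Choose $c_n$ with probability $2\alpha$ and $\infty$ otherwise, independently of the data. The limiting coverage is $1-\alpha$ and the limiting power is $2\alpha$. ∎

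### 6.6 Proof of Theorem 4

Let $X$ have the distribution $F$ of Section 6.4 with $K_n=\sqrt\nu$, and work along $n=N_k$. Put
$$
\beta=E|X|/E(X^2),\qquad\omega=E\{\operatorname{sign}(X)-\beta X\}^2 .
$$
Since $|X|$ is not constant, $\omega>0$. By (6.11), $\omega\le E\{\operatorname{sign}(X)-X\}^2\le\eta$.

*(1) The reference estimators.* The variables $X$ and $U$ are independent of $(G,T)$. Both fitted slopes therefore converge to $\beta>0$, and (C3) is equivalent to $\sum_jp_{ij}X_j=\bar X$, where $\bar X$ is the full-sample mean.

In (2.1), take $u_i=\beta X$, $e_i=e=Y-\beta X$ and $\tilde{\boldsymbol x}=(1,G)^\top$. Since $E(e\mid G)=0$, we have $\boldsymbol v=\boldsymbol0$, and
$$
\sigma_i^2=\tfrac12+\omega,\qquad\nu s_n^2=t_nE\Big\{\frac{e^2}{\tau(1-\tau)}\Big\}\to E(Ge^2)=\frac\omega2 .
$$

Equations (6.2) and (6.3) do not use the outcome model, so they remain valid, as does the Lindeberg calculation. Let $\hat\theta_{\rm IPW}$ denote the uncalibrated estimator. Applying (6.3) to $Y$ gives
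$$
\sqrt\nu\,\hat\theta_{\rm IPW}\stackrel d\to N\{0,E(GY^2)\}=N(0,1/2).
$$
Applying it to $X$ gives $d_i:=\bar X-\sum_j\tilde a_{ij}X_j=O_p(\nu^{-1/2})$.

With fitted slope $\hat\beta_i$, the augmented estimator of $\mu_i$ is
$$
\sum_j\tilde a_{ij}Y_j+\hat\beta_id_i=\sum_j\tilde a_{ij}e_j+\beta\bar X+o_p(\nu^{-1/2}).
$$
Applying (6.3) to $e$ gives $\sqrt\nu\,\hat\theta_{\rm AIPW}\stackrel d\to N(0,\omega/2)$.

*(2) The cost of calibration.* Let $\mathrm{KL}_i(\boldsymbol p)=\sum_j\tilde a_{ij}\log(\tilde a_{ij}/p_{ij})$. With probability tending to one, each group contains both $X=k\sqrt\nu$ and $X=-k\sqrt\nu$.

In group $i$, choose such a subject $l$ for which $X_l$ has the sign of $d_i$. Mix $\tilde a_i$ with a point mass at $l$, giving the latter the proportion
$$
\epsilon_i=\frac{d_i}{X_l-\sum_j\tilde a_{ij}X_j}=o_p(\nu^{-1}).
$$
The mixture satisfies (C1) and (C3). Since $\hat{\boldsymbol p}$ minimizes each $\mathrm{KL}_i$ under these constraints,
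$$
\mathrm{KL}_i(\hat{\boldsymbol p})\le-\log(1-\epsilon_i)=o_p(\nu^{-1}).
$$
As $|Y|\le2$, Pinsker's inequality gives
$$
\Big|\sum_j(p_{ij}-\tilde a_{ij})Y_j\Big|\le2\{2\,\mathrm{KL}_i(\boldsymbol p)\}^{1/2}.\tag{6.16}
$$
Hence $\hat\theta=\hat\theta_{\rm IPW}+o_p(\nu^{-1/2})$, which is the stated limit for $\hat\theta$.

In particular, the estimated group means are consistent. The plug-in errors in $e_i$ and $u_i$ are $o_p(1)(1+|X|)$, and $\mathbb P_n\{I_i(1+X^2)/\tau_i^2\}=O_p(1/t_n)$. Step (5) of Section 6.2 therefore applies, and (2.2) holds with the present $V_n$ and $\sigma_i^2$.

*(3) The interval.* Suppose that $\theta\in\mathcal I(z^2,w)$ for some $w$. Then $\theta$ is attained by a feasible $\boldsymbol p$ with
$$
\sum_iw_i\{\mathrm{KL}_i(\boldsymbol p)-\mathrm{KL}_i(\hat{\boldsymbol p})\}\le\frac{z^2s_n^2}{2\Sigma_w}\{1+o_p(1)\}.
$$
Both summands are nonnegative, and $w_i\Sigma_w\ge\sigma_i^2\ge1/2$. Thus $\nu\,\mathrm{KL}_i(\boldsymbol p)\le z^2\omega/2+o_p(1)$, uniformly in $w$ and $\theta$. By (6.16),
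$$
\sqrt\nu\,|\theta-\hat\theta_{\rm IPW}|\le4z\sqrt\eta+o_p(1).
$$
Taking $\theta=\theta^0=0$ and using the normal limit of $\hat\theta_{\rm IPW}$ proves the coverage bound. ∎

### 6.7 Proof of Proposition 1

We use the notation of Section 6.3. By Lemma 2, $\hat{\boldsymbol p}$ satisfies (C4). The estimator is therefore unchanged, and the reformulation remains valid with (C4) included in the definition of admissibility.

For the lower bound, use the construction in step (3) with $\lambda=\lambda_0$ and $g=0$. The resulting $y$ is uniformly $o_p(1)$, so it satisfies (C4). It gives
$$
D(\rho)\ge\lambda_0\Sigma_w\{1+o_p(1)\}=\sqrt c\,s_n\{1+o_p(1)\}.
$$

For the upper bound, (C4) and Lemma 2 imply $y\le2$. On $(-1,2]$ we have $y^2\le6h(y)$. By (6.7) and the Cauchy–Schwarz inequality,
$$
\langle y,\xi-\bar\xi\rangle\le\sqrt{6\rho}\,\|\xi-\bar\xi\|=o_p(s_n).
$$
Applying (6.8) with $\psi=\lambda_0\bar\xi$ gives $\langle y,\bar\xi\rangle\le\sqrt c\,s_n\{1+o_p(1)\}$. Adding the two bounds proves the endpoint formula, and the chi-squared limit follows from (6.9). ∎
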